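# Counting Invariant Layers for Graphs with Node Types by Fixing One Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear layers that respect node types are basic components of invariant networks on heterogeneous graphs. Rybin, Sun and Luo showed that, for $m$ node types, the dimensions of the spaces of such layers have exponential generating function $e^{m(e^x-1)}$. We give a short, self-contained proof by induction on the tensor order. Fixing one index of a tensor turns one node into a new type, and the resulting recursion is the product rule for derivatives. The proof uses no representation theory, no enumeration of set partitions, and no prior result for a single type. It gives the exact dimension for all type sizes. The formula $e^{m(e^x-1)}$ is correct for $k$-tensors precisely when every type has at least $k$ nodes.

## 1. Introduction

Designing an invariant neural network starts with listing the linear layers that the symmetry allows. For graphs whose nodes are all interchangeable, this was done by Maron et al. (2019), and the count is given by Bell numbers. In a heterogeneous graph, a node can be exchanged only with nodes of its own type. The symmetry group is then $S_{n_1}\times\dots\times S_{n_m}$, where $n_j$ is the number of nodes of type $j$.

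The main theorem of Rybin et al. (2023, Theorem 3.1) treats this group. It says that invariant layers $\mathbb R^{n^k}\to\mathbb R$ are counted by the coefficient of $x^k/k!$ in $e^{m(e^x-1)}$. The same holds for equivariant layers $\mathbb R^{n^k}\to\mathbb R^{n^d}$, with $k+d$ in place of $k$. The statement implicitly assumes that the types are large enough. For instance, a graph with one node has only one independent layer on 2-tensors, while the formula gives two.

In Section 3, Theorem 3.1, we state the result for arbitrary type sizes. Allowing small types is what makes the proof short. A permutation that preserves types and fixes a node $v$ is just a permutation that preserves types after $v$ has been given a type of its own. The problem therefore reduces to itself with one index fewer. Table 1 compares this argument with the other routes known to us. For completeness, we also recover the orthogonal basis (Theorem 3.2) and the counts for shifts and translations (Theorem 3.3) from the same paper. Its results on function approximation are a separate topic and are not considered here.

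| Proof | Ingredients of the dimension count |
|---|---|
| Rybin et al. (2023) | Multinomial decomposition of a tensor power; the classification for one type; the generating function of Bell numbers; a lemma on powers of generating functions; real characters for the equivariant case |
| Listing the orbits | A description of all orbits; a bijection with colored set partitions; the generating function of Stirling numbers, or the exponential formula |
| Averaging over the group | Burnside's lemma; the moments of the number of fixed points of a random permutation |
| **This paper** | **Fixing the last index; the product rule** |

*Table 1. What each proof needs beyond the fixed point equations of Section 2.*

We close with the relation to earlier work. The reduction from layers to orbits is the parameter-sharing principle (Ravanbakhsh et al., 2017; Maron et al., 2019). For one type of any size, the orbits are indexed by set partitions with a bounded number of blocks (Benkart and Halverson, 2017; Pearce-Crump, 2022). Coloring the blocks gives the second row of Table 1, which is the simplest earlier route we know. Benkart and Halverson also describe the third route for $S_n$. Sverdlov et al. (2025) derive several low-order cases from irreducible representations.

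The closest source of ideas is the theory of orbit counting surveyed by Cameron (2000). There, point stabilizers correspond to derivatives, direct products correspond to products, and allowing repeated entries corresponds to substituting $e^x-1$. Our formula for arbitrary sizes also follows from the last two rules, so we do not claim the formula as new. Passing to a stabilizer is likewise classical, and Sannai et al. (2024) use it for equivariant networks. Giving a node its own color is known as individualization in graph isomorphism testing (McKay and Piperno, 2014). Our contribution is to show that this one step, applied to all assignments of types at once, proves the whole theorem. To our knowledge, the theorem has not been proved this way before.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. The space $\mathbb R^{n^k}$ has a standard basis $e_I$ indexed by tuples $I=(i_1,\dots,i_k)\in[n]^k$. A permutation $P$ acts by
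$$PI=(P(i_1),\dots,P(i_k)),\qquad Pe_I=e_{PI}.$$
A linear map $f:\mathbb R^{n^k}\to\mathbb R^{n^d}$ is an *equivariant layer* for a group $G\subset S_n$ if $fP=Pf$ for all $P\in G$. An *invariant layer* is the case $d=0$.

Write $f(e_I)=\sum_J a_{I,J}\,e_J$. Comparing the coefficients of $e_{PJ}$ in $f(Pe_I)$ and $Pf(e_I)$ shows that equivariance is equivalent to the fixed point equations
$$a_{PI,PJ}=a_{I,J}\qquad\text{for all } I,\ J \text{ and } P\in G.$$
They say that $a$ is constant on each $G$-orbit in $[n]^{k+d}$. The indicators of these orbits have disjoint supports, so they form an orthogonal basis of the solutions. Let $N_k(G)$ be the number of $G$-orbits in $[n]^k$. Then
$$\dim\{\text{equivariant layers }\mathbb R^{n^k}\to\mathbb R^{n^d}\}=N_{k+d}(G).\tag{1}$$
There is one empty tuple, so $N_0(G)=1$.

A *typing* $K$ divides the nodes $[n]$ into disjoint nonempty sets $K_1,\dots,K_m$, of sizes $n_1,\dots,n_m$. The permutations that map every $K_j$ to itself form the group
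$$G_K\cong S_{n_1}\times\dots\times S_{n_m}.$$

## 3. Classification of Invariant Layers

Truncate the series $e^{e^x-1}=\sum_{r\ge0}(e^x-1)^r/r!$, and take one factor for each type:
$$g_s(x)=\sum_{r=0}^{s}\frac{(e^x-1)^r}{r!},\qquad F_K(x)=g_{n_1}(x)\cdots g_{n_m}(x).$$
In particular, $g_0=1$ and $g_1=e^x$. The theorems of this section are proved in Appendix A.

**Theorem 3.1.** *For every typing $K$ and every $k\ge0$, the space of $G_K$-invariant layers $\mathbb R^{n^k}\to\mathbb R$ has dimension $F_K^{(k)}(0)$. If every type has at least $k$ nodes, this number is the coefficient of $x^k/k!$ in*
$$e^{m(e^x-1)}.$$
*Both statements hold for equivariant layers $\mathbb R^{n^k}\to\mathbb R^{n^d}$ with $k+d$ in place of $k$.*

The proof rests on the identity
$$g_s'=g_1\,g_{s-1}.$$
Differentiation splits a type of size $s$ into types of sizes $1$ and $s-1$, and so does fixing a node.

For example, label each group by its type sizes. Since $N_1$ is the number of types, fixing two indices in turn gives
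$$N_3(3,3)=2N_2(1,2,3)=2\big(N_1(1,2,3)+N_1(1,1,1,3)+N_1(1,2,1,2)\big)=2(3+4+4)=22.$$
These are the 22 layers $\mathbb R^{n^2}\to\mathbb R^n$ pictured by Rybin et al. (2023).

The size condition in the second statement is necessary (Lemma B.1). Table 2 shows the effect of small types.

| Type sizes | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $(1,1)$ | 2 | 4 | 8 | 16 |
| $(2,2)$ | 2 | 6 | 20 | 72 |
| $(3,3)$ | 2 | 6 | 22 | 92 |
| Both at least 4 | 2 | 6 | 22 | 94 |

*Table 2. Dimensions for two node types. The last row comes from $e^{2(e^x-1)}$.*

Next we state the basis of Rybin et al. (2023, Theorem 3.2), in a form valid for all sizes. It is not used in the proof of Theorem 3.1.

**Theorem 3.2.** *Split the axes as $[k]=T_1\sqcup\dots\sqcup T_m$, allowing empty parts. For each $j$, choose a partition $\gamma_j$ of $T_j$ into at most $n_j$ blocks. Let $B_{\gamma_j}$ be the indicator tensor of the tuples $(i_t)_{t\in T_j}$ with entries in $K_j$ such that $i_s=i_t$ exactly when $s$ and $t$ share a block. For empty $T_j$ this is the scalar $1$. As the choices vary, the tensors*
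$$B_{\gamma_1}\otimes\dots\otimes B_{\gamma_m},$$
*with the $j$-th factor placed on the axes $T_j$, form an orthogonal basis of the $G_K$-invariant layers $\mathbb R^{n^k}\to\mathbb R$.*

Fixing the last index also gives the other two dimension formulas of that paper.

**Theorem 3.3.** *Let $k\ge1$. The layers $\mathbb R^{n^k}\to\mathbb R$ invariant to the cyclic shifts $C_n$ form a space of dimension $n^{k-1}$. On $n\times n$ images, the layers $\mathbb R^{(n^2)^k}\to\mathbb R$ invariant to the translations $C_n\times C_n$ form a space of dimension $n^{2k-2}$.*

## 4. Conclusion

The groups that preserve node types form a family closed under fixing a node. The products $F_K$ follow the same splitting rule under differentiation. Matching the two rules proves the dimension theorem of Rybin, Sun and Luo in one induction, for invariant and equivariant layers and for all type sizes. The case of one type is obtained along the way.

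## A. Proofs of Main Theorems

**Proof of Theorem 3.1.** Choose a node $v_j$ in each type $K_j$. Let $K^j$ be the typing in which $K_j$ is replaced by $\{v_j\}$ and $K_j\setminus\{v_j\}$. The second set is dropped if it is empty, which agrees with $g_0=1$. Then $G_{K^j}$ consists of the elements of $G_K$ that fix $v_j$.

Each $G_K$-orbit of $(k+1)$-tuples contains a tuple ending in $v_j$ for exactly one $j$, namely the type of the last entry. Two tuples $(I,v_j)$ and $(I',v_j)$ lie in the same orbit if and only if an element of $G_{K^j}$ sends $I$ to $I'$. Hence
$$N_{k+1}(G_K)=\sum_{j=1}^m N_k(G_{K^j}).\tag{2}$$

Differentiating term by term gives $g_s'=e^xg_{s-1}=g_1g_{s-1}$ for $s\ge1$. By the product rule,
$$F_K'=\sum_{j=1}^m F_{K^j},\qquad\text{and so}\qquad F_K^{(k+1)}(0)=\sum_{j=1}^m F_{K^j}^{(k)}(0).\tag{3}$$

The recursions (2) and (3) are the same, and $N_0(G_K)=1=F_K(0)$ for every $K$. Induction on $k$, for all typings at once, gives $N_k(G_K)=F_K^{(k)}(0)$.

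Since $e^x-1=O(x)$, we have $g_s(x)=e^{e^x-1}+O(x^{s+1})$. If all $n_j\ge k$, then $F_K(x)=e^{m(e^x-1)}+O(x^{k+1})$, so the two series have the same coefficient of $x^k/k!$. By (1), the statements for invariant and equivariant layers both follow. ∎

**Proof of Theorem 3.2.** This is the equality-pattern argument of Maron et al. (2019), with types recorded. A tuple $I$ determines the sets $T_j=\{t:i_t\in K_j\}$ and the partitions $\gamma_j$ of $T_j$ according to equal entries. Call these data its pattern. A pattern occurs if and only if each $\gamma_j$ has at most $n_j$ blocks. The tensor in the theorem is the indicator of the tuples with a given pattern.

Elements of $G_K$ preserve patterns. Conversely, suppose that $I$ and $I'$ have the same pattern. Then $i_t\mapsto i'_t$, for $t\in T_j$, is a well-defined bijection between two subsets of $K_j$, and it extends to a permutation of $K_j$. Together these permutations send $I$ to $I'$. The listed tensors are therefore exactly the orbit indicators, which form an orthogonal basis by Section 2. ∎

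**Proof of Theorem 3.3.** Let $q$ be the number of positions, so $q=n$ for shifts and $q=n^2$ for translations. Fix a position $v$. Every position is sent to $v$ by exactly one group element. Hence every orbit of $k$-tuples contains exactly one tuple ending in $v$. There are $q^{k-1}$ such tuples, and (1) gives the claim. ∎

## B. Supplementary Lemma

This lemma shows that the size condition in Theorem 3.1 is sharp. None of the proofs above depends on it.

**Lemma B.1.** *If $n_j<k$ for some $j$, then $F_K^{(k)}(0)$ is strictly less than the coefficient of $x^k/k!$ in $e^{m(e^x-1)}$.*

**Proof.** Multiplying out the $m$ factors gives
$$e^{m(e^x-1)}-F_K(x)=\sum\frac{(e^x-1)^{r_1+\dots+r_m}}{r_1!\cdots r_m!},$$
where the sum runs over $r_1,\dots,r_m\ge0$ with $r_i>n_i$ for at least one $i$. Every term has nonnegative Taylor coefficients. The term with $r_j=k$ and all other $r_i=0$ is present, and it contributes $1$ to the coefficient of $x^k/k!$. ∎
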